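# Accuracy Limits of Generalized Brady-Yong Algorithms for Fast Hough Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast Hough transform extends to $n\times n$ images of arbitrary size through a recursive template, whose only free part is the rule for splitting the image. Kazimirov, Nikolaev, Rybakova and Terekhin proposed a rule with line approximation error asymptotic to $\frac16\log_2 n$ and compared it experimentally with bisection. We study how far these results can be improved within the template, with rounding ties resolved in one fixed direction.

Every rule that uses $(1+o(1))n^2\log_2 n$ summations has error at least $(\frac18-o(1))\log_2 n$, even if the largest error in a column is averaged over the columns. For this average, their rule attains the bound. For the maximal error, the constant $\frac16$ is optimal among rules whose two parts always differ in width by at most $n^{o(1)}$.

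We also determine the largest error of bisection over $2^{m-1}<n\le 2^m$ up to $o(1)$. The gain over bisection, measured at about $1.69$, turns out to have upper limit exactly $2$. The conjecture that the highest error peaks occur at $23,45,91,181,\dots$ fails for all sufficiently large terms.

## 1. Introduction

The Hough transform (HT) sums an image along discrete approximations of straight lines [1]. Brady and Yong [2] computed it with $n^2\log_2 n$ summations when the image size $n$ is a power of two. The price of this speed is that the discrete lines, called patterns, deviate from the ideal lines by an amount that grows with $n$.

Kazimirov *et al.* [3] described a template, $FHT2D$, that works for every $n$ once a splitting function is chosen. Bisection gives the earlier algorithm $FHT2DS$ [4]. Cutting off the largest power of two gives their algorithm $FHT2DT$, whose error is $\frac16\log_2 n+O(1)$. They evaluated the error of $FHT2DS$ for $n\le4096$, found it more than $1.69$ times larger at $n=1451$, and conjectured a recurrence for the sizes at which it peaks.

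This leaves two questions. How much could another splitting function gain over $FHT2DT$? And how much does $FHT2DT$ really gain over bisection? Section 3 recalls the template and constructs the bad inputs for bisection. Section 4 addresses the first question in Theorems 1 and 2, and the second in Theorems 3 and 4. Section 5 compares the results with the experiments of [3].

## 2. Related works

For $n=2^q$, Karpenko and Ershov [5] showed that the maximal error of the Brady-Yong patterns is $q/6+O(1)$, and exactly $q/6$ for even $q$. Smirnov and Karpenko [6] studied the distribution of this error. For arbitrary $n$, the estimate of [3] was sharpened to $\frac16\log_2 n+\frac7{12}$ in [7]. As summarized in [8], that work compares six particular algorithms and proves logarithmic upper bounds for them.

Outside the template, bounded error is attainable with $O(n^2\log^3 n)$ summations [8]. Khanipov [9] proved that $\Omega(n^2\log n)$ additions are necessary for dyadic patterns and for patterns lying in strips of bounded width. His bounds concern the cost of given patterns, while ours concern the accuracy available at a given cost.

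Logarithmic lower bounds are also known for the discrepancy of sequences [10, 11] and for consistent digital rays [12]. They do not apply directly here, because $FHT2D$ patterns may separate and meet again, as $(0,0,1,1)$ and $(0,1,1,2)$ do.

We borrow two ideas from discrepancy theory. Averaging the oscillation of the error over positions goes back to Liardet and to Tijdeman and Wagner; see [11]. The weight estimate in Lemma 2 adapts the classical calculation behind the constant $\frac13$ for the van der Corput sequence [13].

## 3. Algorithm description

A function $Split$ maps each $n\ge2$ to positive integers $\langle n_L,n_R\rangle$ with sum $n$. For a slope $t\in\mathbb Z_n=\{0,\dots,n-1\}$, put
$$t_L=\Big[t\,\frac{n_L-1}{n-1}\Big],\qquad t_R=\Big[t\,\frac{n_R-1}{n-1}\Big].$$
The pattern $pat(n,t)$ is the concatenation of $pat(n_L,t_L)$ and $pat(n_R,t_R)+t-t_R$, starting from $pat(1,0)=\langle0\rangle$. It joins $(0,0)$ to $(n-1,t)$, and all its increments are $0$ or $1$.

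Here $[\cdot]$ is rounding to the nearest integer. The treatment of ties is not specified in [3]. **We round ties down.** Rounding them up gives the patterns $x-pat(n,n-1-t)(x)$, and hence the same absolute errors. Theorem 3 also covers rounding ties to even.

The recursion defines a binary tree. Each node $v$ is an interval of $n_v$ columns. $FHT2D$ sums an $n\times n$ image along all cyclic vertical shifts of the patterns, using
$$f(n)=n\sum_{v\text{ not a leaf}}n_v$$
summations. $FHT2DS$ takes $n_L=\lfloor n/2\rfloor$, and $FHT2DT$ takes $n_L=2^{\lceil\log_2n\rceil-1}$. Both have $f(n)=(1+o(1))n^2\log_2n$ [3]. We mark their quantities by the subscripts $S$ and $T$.

The deviation, the maximal orthotropic error and the column-averaged error are
$$d(x,t)=pat(n,t)(x)-\frac{xt}{n-1},\qquad E(n)=\max_{x,t}|d(x,t)|,\qquad \bar E(n)=\frac1n\sum_x\max_t|d(x,t)|.$$
Clearly $\bar E(n)\le E(n)$.

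Algorithm 1 produces a size, a slope and a column at which $FHT2DS$ has a large deviation.

> **Algorithm 1.** $Bad\_Input$
>
> **Input:** integers $a\ge1$ and $m>2a$. **Output:** $(n,t,x)$ with $2^{m-1}<n\le2^m$.
>
> 1. $(n,t,x)\leftarrow(1,0,0)$
> 2. **for** $i\leftarrow1$ **to** $m$:
>    - **if** $i$ is even, $(n,t,x)\leftarrow(2n-1,\ 2t+1,\ x+n-1)$
>    - **else if** $i<2a$, $(n,t,x)\leftarrow(2n,\ 2t,\ x)$
>    - **else** $(n,t,x)\leftarrow(2n+1,\ 2t,\ x)$

## 4. Theoretical analysis of accuracy

Fix $n\ge2$, $t$ and $x$. Number the nodes from the root to the leaf $x$ by $k=0,\dots,\ell$. Node $k$ has width $n_k=N_k+1$ and slope $t_k$. Its *chord* joins the endpoints of its part of the pattern. Heights are measured from the chord of the root.

Put $\sigma_k=1$ if node $k$ is a left child and $\sigma_k=-1$ otherwise. Let $j_k$ be the value of $n_R-n_L$ at its parent. Define
$$\theta_k=\frac{t_k}{N_k},\quad \theta=\theta_0,\quad r_k=\frac{N_k}{N_{k-1}},\quad e_k=t_k-r_kt_{k-1},\quad z_k=t_k-\theta N_k,\quad \delta_k=t_k-\frac{N_k}2,$$
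where $\theta_k$ is defined for $k<\ell$. The rounding errors satisfy $|e_k|\le\frac12$.

For $k<\ell$, let $u_k\in[0,1]$ be the relative position of $x$ between the first and last columns of node $k$. The *weight* $w_k$ is $u_k$ for a left child and $1-u_k$ for a right child. All constants in $O(\cdot)$ are absolute.

**Lemma 1. For any $Split$, put $s_k=(1+\sigma_kj_k)\theta_{k-1}$ and $b_k=(t_{k-1}-\lfloor s_k\rfloor)\bmod2$. Then**
$$t_k=\Big\lfloor\frac{t_{k-1}-\lfloor s_k\rfloor}2\Big\rfloor,\qquad e_k=\frac{\{s_k\}-b_k}2,\tag{1}$$
$$d(x,t)=\sum_{k=1}^{\ell-1}\sigma_ke_kw_k=\frac12\sum_{k=1}^{\ell}\sigma_k(z_k-z_{k-1}).\tag{2}$$
**The first $K$ terms of these two sums give the height of chord $K$ at the position $u_K$ and at its midpoint, respectively.**

*Proof.* We have $2N_k=N_{k-1}-1-\sigma_kj_k$. Hence $t_k=\lceil(t_{k-1}-s_k-1)/2\rceil$, which gives (1).

Chords $k$ and $k-1$ share the endpoint at which $w_k=0$. At its other endpoint, chord $k$ lies $\sigma_ke_k$ above chord $k-1$. This gives the first sum, since $e_\ell=0$. The height increases by $z_k$ along chord $k$, so the midpoint heights of the two chords differ by $\sigma_k(z_k-z_{k-1})/2$. This gives the second sum. $\square$

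The definitions also give
$$u_k-u_{k-1}=\sigma_k(1-r_k)w_k,\qquad w_{k-1}=\begin{cases}1-r_kw_k,&\sigma_k\ne\sigma_{k-1},\\ r_kw_k,&\sigma_k=\sigma_{k-1}.\end{cases}\tag{3}$$

**Lemma 2. For $FHT2DS$, with any treatment of ties, $|z_k|<1$, and hence $|\theta_k-\theta|<1/N_k$. For $1\le K<\ell$ and any real position $u_K\in[0,1]$,**
$$\sum_{k=1}^K\sigma_kw_k=O(1),\qquad \sum_{k=1}^Kw_k\le\frac{2K}3+\frac23\Big(w_K-\frac23\Big)+O\Big(2^{-K}+\frac1{N_K}\Big).\tag{4}$$
**If the path to the leaf $x$ alternates between left and right, then $\sum_{k=1}^K|w_k-\frac23|=O(N_K^{-1/2})$.**

*Proof.* For bisection, $\frac12-1/N_{k-1}\le r_k\le\frac12$. The first claim follows from $z_0=0$ and $z_k=r_kz_{k-1}+e_k$. By (3), $\sigma_kw_k=2(u_k-u_{k-1})+O(1/N_{k-1})$, so the first sum in (4) telescopes.

Equation (3) also implies $(w_k-\frac23)+\frac12(w_{k+1}-\frac23)\le1/N_k$. Multiply this by $c_k=\frac23(1-(-\frac12)^k)\in[0,1]$ and sum over $1\le k<K$. Since $c_k+c_{k-1}/2=1$, we obtain
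$$\sum_{k=1}^K\Big(w_k-\frac23\Big)\le c_K\Big(w_K-\frac23\Big)+O(1/N_K).$$

On an alternating path, $|w_k-\frac23|\le\frac12|w_{k+1}-\frac23|+1/N_k$. As $N_k=\Theta(2^{\ell-k})$, this gives $|w_k-\frac23|=O((\ell-k)2^{k-\ell})=O(N_k^{-1/2})$. Summation over $k\le K$ finishes the proof. $\square$

We first consider all splitting functions that keep the asymptotic summation count of Brady and Yong.

**Theorem 1. If $Split$ satisfies $f(n)\le(1+o(1))n^2\log_2n$, then**
$$E(n)\ge\bar E(n)\ge\Big(\frac18-o(1)\Big)\log_2n.$$
**The bound for $\bar E$ is sharp: $\bar E_T(n)\le\frac18\log_2n+O(1)$.**

*Proof.* We match slopes to columns in two ways. For slopes near $n/2$, the two matchings will differ in deviation by about $\frac14$ per level.

*Step 1: the tree is nearly balanced.* Put $F=f(n)/n$, and let $j_v=n_R-n_L$ at a non-leaf node $v$. With $H$ denoting binary entropy, the chain rule gives $\sum_vn_vH(n_L/n_v)=n\log_2n$. Thus $F=(1+o(1))n\log_2n$. Since $1-H(n_L/n_v)\ge\frac12(j_v/n_v)^2$, the Cauchy-Schwarz inequality yields
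$$U:=\sum_v(|j_v|+1)=o(F).$$

Call $v$ *unbalanced* if $|j_v|>n_v/3$. The unbalanced nodes have total width at most $3U$. A balanced split reduces the width by a factor of at least $\frac32$, so a path below $v$ contains at most $2\log_2n_v$ balanced splits.

Fix a small $\varepsilon>0$ and put $Q=\varepsilon\log_2n$. We have two facts.

(a) The non-leaf nodes of depth at least $2\log_2n$, or of width at most $Q$, have total width $O(U+n\log Q)=o(F)$.

(b) There are $o(n)$ nodes of width greater than $Q$. Indeed, at most $3U/Q$ of them are unbalanced. The others are branching nodes of the subtree formed by the nodes wider than $Q/3$, which has at most $3n/Q$ leaves.

*Step 2: two matchings.* At a node $v$, write $A(t)=t_L$ and $B(t)=t-t_R$. Both functions have increments $0$ or $1$, and $A\le B\le A+1$. For $0<T<n_v$, define
$$\kappa^+(T)=\min\{B(T),A(T-1)+1\},\qquad\kappa^-(T)=\max\{A(T),B(T-1)\}.$$
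Put $\kappa^\pm(0)=0$ and $\kappa^\pm(n_v)=n_L$. Either function $\kappa=\kappa^\pm$ satisfies
$$A(t)\le\kappa(t)\le B(t)\le\kappa(t+1)\le A(t)+1.$$

If $\kappa(t+1)=\kappa(t)+1$, send the slope $t$ to the left child. In this case $t_L=\kappa(t)$. Otherwise send it to the right child. In this case $t_R=t-\kappa(t)$. So the slope obtained in a child equals the number of smaller slopes sent to that child.

Recursion therefore defines two bijections $X^\pm$ from slopes to columns. An interval of slopes goes to an interval in each child. Since $\kappa(T)=Tn_L/n_v+O(1)$, its endpoints are scaled in proportion to the widths, up to $O(1)$.

Let $I_v$ consist of the slopes with $\frac12-\varepsilon\le t/(n_v-1)<\frac12$, and let $I$ be this set at the root. Let $I_v^\pm$ be the intervals that $I$ produces at $v$. Measure the error at $v$ by the total distance of the two endpoints from $(\frac12-\varepsilon)n_v$ and $\frac12n_v$. The errors of two children sum to at most that of their parent plus $O(1)$. Hence (b) gives:

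(c) Over any family of disjoint nodes whose parents are wider than $Q$, the total endpoint error is $o(n)$.

Apply (c) at each depth less than $2\log_2n$, and use (a) for the remaining nodes. We get $\sum_v|I_v^\pm\mathbin\triangle I_v|=o(F)$.

Let $g_v^\pm(t)$ be the term $\sigma ew$ of (2) contributed by the split of $v$, for the slope $t$ of $v$ and its matched column. It is zero if the chosen child is a leaf. Then
$$\sum_{t\in I}d(X^\pm(t),t)=\sum_v\sum_{t\in I_v}g_v^\pm(t)+o(F).\tag{5}$$

*Step 3: most slopes behave as in the dyadic case.* Fix $v$, and write $j=j_v$ and $\vartheta=t/(n_v-1)$. On $I_v$, the integers $c_L=\lfloor(1+j)\vartheta\rfloor$ and $c_R=\lfloor(1-j)\vartheta\rfloor$ have sum $0$ or $-1$.

To estimate how often the sum is $-1$, we may assume $j\ge0$. It is $-1$ exactly when $0<p-(1+j)\vartheta<1-2\vartheta$ for some integer $p$. This is impossible for $j\le1$. For $j\ge2$, it means
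$$\frac{p-1}{j-1}<\vartheta<\frac p{j+1}.$$
This interval has length $(j+1-2p)/(j^2-1)$. It meets $[\frac12-\varepsilon,\frac12)$ only if $1\le j+1-2p<2\varepsilon(j+1)$. The relevant intervals thus have total length at most $4\varepsilon^2(j+1)/(j-1)\le12\varepsilon^2$.

Choose integers $i\ge1$ and $L\ge2$, depending only on $\varepsilon$, such that $i/L+(2/3)^i\le\varepsilon^2$. Divide $I_v$ into blocks of $2L$ consecutive slopes. Call a full block *regular* if $c_L$ and $c_R$ are constant, with sum zero, on the block and its two neighbouring slopes. These integers change $O(|j_v|+1)$ times. So, over all nodes, the regular blocks contain $\varepsilon F-O(\varepsilon^2F+LU)$ slopes and omit $O(\varepsilon^2F+LU)$ slopes.

On a regular block, (1) gives
$$\kappa^+(T)=\lceil(T-c_L)/2\rceil,\qquad\kappa^-(T)=\lfloor(T-c_L)/2\rfloor.$$
The first matching sends $t$ to the left when $t-c_L$ is even, and the second when it is odd. Write $\beta_L=\{(1+j)\vartheta\}$ and $\beta_R=\{(1-j)\vartheta\}$. By (1), the values of $\sigma e$ are as follows.

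| Matching | Sent left | Sent right |
|---|---|---|
| $+$ | $\beta_L/2$ | $(1-\beta_R)/2$ |
| $-$ | $(\beta_L-1)/2$ | $-\beta_R/2$ |

Replacing $\beta_L,\beta_R$ by their values at the start of each block changes (5) by $O(LU)$. Each entry of the table corresponds to a run of $L$ consecutive slopes of a child. If the weights in every run had mean $\frac12$, each block would contribute $2L/4$ to the difference between the two matchings.

*Step 4: the weights have mean close to $\frac12$.* Take a run of $L$ consecutive slopes of a node $c$. Replace each matched column by the centre of $c$, then by the centre of the child containing it, and so on for $i$ levels.

Every split divides a run proportionally up to $O(1)$. So each level changes the sum of the positions by $O(n_c)$. A descendant $c'$ lying $i$ levels below $c$ receives $Ln_{c'}/n_c+O(i)$ slopes, whose columns are within $n_{c'}$ of its centre. Therefore
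$$\Big|\sum_{\text{run}}\Big(w-\frac12\Big)\Big|=O(i+L\pi_c),\qquad\pi_c=\sum_{c'}\Big(\frac{n_{c'}}{n_c}\Big)^2.$$

The sum $\sum_cn_c\pi_c$ is at most the sum of the ratios $n_{k+i}/n_k$ along the paths to all columns. Such a ratio is at most $(2/3)^i$ unless one of its $i$ splits is unbalanced. Hence $\sum_cn_c\pi_c\le(2/3)^iF+3iU$.

Each matching uses at most $n_c/L$ runs in $c$. The total error from the weights is thus $O(\varepsilon^2F)+o(F)$, and
$$\sum_{t\in I}\big(d(X^+(t),t)-d(X^-(t),t)\big)\ge\frac{\varepsilon F}4-O(\varepsilon^2F)-o(F).\tag{6}$$

*Step 5: passing to all columns.* Put $M(x)=\max_t|d(x,t)|$. This function is $1$-Lipschitz, and by (2) it is at most half the depth of $x$. By (a), truncating it at $\log_2n$ changes its sum by $o(F)$.

Partition the columns into the maximal nodes of width at most $Q$. By (c), such a node $v$ contains $\varepsilon n_v$ points of $X^\pm(I)$, with total error $o(n)$. On each of these nodes $M$ varies by at most $Q$. Consequently,
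$$\sum_{t\in I}M(X^\pm(t))\le\varepsilon n\bar E(n)+\varepsilon nQ+o(F).$$
Together with (6), this gives $\bar E(n)\ge(\frac18-O(\varepsilon)-o(1))\log_2n$. Since $\varepsilon$ is arbitrary, the lower bound follows.

*Sharpness.* For $n=2^q$ all $j_k$ vanish, and $|e_k-\frac12(\theta_{k-1}-\frac12)|=\frac14$. By (2) and Lemma 2, $|d(x,t)|\le\frac14\sum_kw_k+O(1)$. Each $w_k$ has mean $\frac12$ over $x$, so $\bar E_T(2^q)\le q/8+O(1)$.

For general $n$, the $i$-th power-of-two block of $FHT2DT$ has width at most $2^{1-i}n$ and depth at most $i$. The splits above it add at most $i/2$ to the error. Their average contribution is $O(1)$. $\square$

Thus $FHT2DT$ is asymptotically optimal for $\bar E$ in this class, and its maximal error can be reduced by at most a quarter. For nearly equal parts, even this reduction is impossible.

**Theorem 2. If $|n_R-n_L|\le\Delta$ at every split of the tree, where $\Delta\ge1$, then**
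$$E(n)\ge\frac16\log_2\frac{n}{\Delta\log_2n}-O(1).$$

*Proof.* Put $Q=16\Delta\log_2n$. We may assume $n-1\ge Q$. Let $x$ be the leaf reached by alternating left and right steps, and let $K$ be the last index with $N_K\ge Q$. Since $|N_{k-1}-2N_k|\le2\Delta$, we have $|2^{k-K}N_k-N_K|\le2\Delta$ for $k\le K$. In particular, $K=\log_2(n/Q)+O(1)$.

Choose any bits $b_1,\dots,b_K$ and define
$$t_K=2,\qquad t_{k-1}=2t_k+c_k+b_k,$$
where $c_k=-1$ if $1+\sigma_kj_k<0$, and $c_k=0$ otherwise. Then $0<t_k\le3\cdot2^{K-k}$, so $0<\theta_k<1/(4\Delta\log_2n)$ and $\lfloor s_k\rfloor=c_k$. By (1), these are the slopes generated from $t_0$, and
$$e_k=-\frac{c_k+b_k}2+O(1/\log n).$$

First take $b_k=0$ at left steps and $b_k=1$ at right steps. Then take the opposite bits. The terms of (2) with $k>K$ coincide, so the two deviations differ by $\frac12\sum_{k\le K}w_k+O(1)$.

By (3), $w_{k-1}+r_kw_k=1$, and $r_k\le\frac12+\Delta/N_{k-1}$. Summation gives $\sum_{k\le K}w_k\ge2K/3-O(1)$. So one of the two deviations has absolute value at least $K/6-O(1)$. $\square$

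For $\Delta=n^{o(1)}$, the bound is $(\frac16-o(1))\log_2n$. The Brady-Yong algorithm shows that this constant is sharp.

We now turn to the worst case of bisection. It was conjectured in [3] that the highest peaks of $E_S(n)/\log_2n$ occur at the sizes $\nu_0=23$, $\nu_{k+1}=2\nu_k+(-1)^{k+1}$. We read this as saying that $\nu_k$ maximizes the ratio on $(2^{k+4},2^{k+5}]$. Note that $\nu_k=(68\cdot2^k+(-1)^k)/3$, so $\nu_k/2^{k+5}\to\frac{17}{24}$.

**Theorem 3. Let ties be rounded down, up, or to even. As $m\to\infty$,**
$$\max_{2^{m-1}<n\le2^m}E_S(n)=V(m)+o(1),\qquad V(m)=\frac m3-\frac16\min_{a\in\mathbb N}\Big(a+\frac m{4^a}\Big).$$
**Any sizes that maximize $E_S(n)$, or $E_S(n)/\log_2n$, on these intervals satisfy $n/2^m\to\frac23$. Moreover, $E_S(\nu_k)\le V(k+5)-0.1$ for all sufficiently large $k$.**

*Proof.* It suffices to treat rounding down and rounding to even.

Put $\Phi(i)=m/3-i/12-m2^{-i}/6$, so that $V(m)=\max_a\Phi(2a)$. The optimal $a$ satisfies $\frac13\le m4^{-a}\le\frac43$. Hence $V(m)=\frac m3-\frac1{12}\log_2m+O(1)$. The convex function $\xi-\log_4\xi$ is less than $1.126$ on $[\frac13,\frac43]$, and its minimum over $\xi>0$ exceeds $0.956$. Taking $\xi=m2^{-i}$, we get
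$$\Phi(i)\le V(m)+0.17/6\qquad\text{for every real }i.\tag{7}$$

*Step 1: the lower bound.* Run Algorithm 1 with the optimal $a$. During the first $2a$ iterations, $\delta=t-(n-1)/2$ alternates between $-\frac12$ and $0$, and the width reaches $(2\cdot4^a+1)/3$. After $i\ge1$ further iterations, $\delta=-(2^i-(-1)^i)/3<0$.

By (1), the iterations trace the path to $x$ backwards. Even iterations are right steps, and odd iterations are left steps. Ties occur only at right steps, where the smaller integer is even. So both tie rules give this path. The output satisfies
$$\frac n{2^m}\to\frac23,\qquad\lambda:=\frac12-\theta=\Big(\frac12+o(1)\Big)4^{-a}.$$

Let $K=m-2a$. Node $K$ has $\theta_K=\frac12$. The second sum in (2), applied to this node, shows that the pattern at $x$ lies $2a/4$ above chord $K$. For $k\le K$, the value of $\sigma_ke_k$ is $\frac12$ at right steps and $\theta_{k-1}$ at left steps. Lemma 2 now gives
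$$d(x,t)=\frac a2+\frac K3-\frac{\lambda K}3+o(1)=V(m)+o(1).$$

*Step 2: the shape of a large deviation.* Take any $(n,t,x)$ with $2^{m-1}<n\le2^m$ and $|d|\ge V(m)-1$. All estimates below are uniform over such triples.

Replacing every $t_k$ by $N_k-t_k$ changes the sign of $d$ and reverses every tie. We may thus assume $d>0$, provided we allow the reversed tie rule as well. The tie rule will matter only in Step 3.

Put $\lambda=\min\{|\theta-\frac12|,\theta/2,(1-\theta)/2\}\le\frac16$. At a left step, the number being rounded is $(t_{k-1}-\theta_{k-1})/2$ or $t_{k-1}/2-\theta_{k-1}$. Hence $|e_k|\le\frac12-\lambda+1/N_{k-1}$ at left steps.

Let $K$ be the first index with $y:=\lambda N_K\le\frac13$, and put $J=m-K$. We have $K<\ell\le m$, because $N_{\ell-1}\le2$. By (4), left steps carry half of the total weight, up to $O(1)$. So for $K\ge1$, the height of chord $K$ at any point is at most
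$$\frac{(1-\lambda)K}3+\frac13\Big(w_K-\frac23\Big)+O\Big(\lambda+2^{-K}+\frac1{N_K}\Big).\tag{8}$$

Suppose first that $\lambda\ne|\theta-\frac12|$. Then $t_K\le1$ or $N_K-t_K\le1$. The pattern stays within $1$ of chord $K$, so
$$d\le m/3-J/3-\lambda K/3+O(1).\tag{9}$$

Suppose instead that $\lambda=|\theta-\frac12|$. Then $|\delta_K|\le1$, since $2\delta_K$ is an integer and $|z_K|<1$. The recurrence $\delta_k=r_k\delta_{k-1}+e_k$ permits only the following transitions:
$$0\to0,\pm\tfrac12;\qquad\delta\to0,\delta\quad(|\delta|=\tfrac12);\qquad\delta\to0,\tfrac\delta2,\delta\quad(|\delta|=1).$$
Consider
$$h=\frac12\sum_{k>K}\sigma_k(\delta_k-\delta_{k-1}).$$
It has at most $J$ terms, each a multiple of $\frac14$. Every term is at most $\frac14$, except that a single transition $\pm1\to0$ may contribute $\frac12$. By (2), $d$ differs from the midpoint height of chord $K$ by $h+O(1)$. Therefore
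$$d\le m/3-J/12-\lambda K/3+O(1).\tag{10}$$

Either bound forces $K>m/2$ for large $m$. Then $\lambda=\Theta(2^{-J})$ by the choice of $K$. Since $d\ge\frac m3-\frac1{12}\log_2m-O(1)$, we must have $J=\log_2m+O(1)$, and case (9) is impossible.

Also $\theta<\frac12$. Otherwise $\frac12<\theta_k<\frac23$ for all but $O(1)$ indices $k<K$. Left steps from these nodes have $e\le\frac13$, and (4) gives $d\le5m/18+O(\log m)$, a contradiction.

Thus $z_k=\delta_k+\lambda N_k$, with $\frac16-o(1)\le y\le\frac13$ and $\delta_K\in\{-1,-\frac12,0,\frac12\}$.

Subtract $(1-\lambda)K/3$ from the heights of the endpoints of chord $K$. By (8), the lower result is at most $-\frac29+o(1)$ and the higher is at most $\frac19+o(1)$. They differ by $|z_K|$. So the corresponding value at the midpoint is at most $\varphi+o(1)$, where
$$\varphi=\min\Big\{\frac{|z_K|}2-\frac29,\ \frac19-\frac{|z_K|}2\Big\}.$$
Since $\frac12\sum_{k>K}\sigma_k(N_k-N_{k-1})=N_K(u_K-\frac12)$, formula (2) yields
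$$d\le\frac m3-\frac J{12}-\frac{\lambda m}3+R+o(1),\qquad R=\varphi+h-\frac J4+y\Big(u_K-\frac12\Big).\tag{11}$$
The four possible states give the following upper bounds.

| $\delta_K$ | $-1$ | $-\frac12$ | $0$ | $\frac12$ |
|---|---|---|---|---|
| $\varphi$ | $\frac y2-\frac7{18}$ | $\frac1{36}-\frac y2$ | $\frac y2-\frac29$ | $-\frac5{36}-\frac y2$ |
| $h$ | $\frac{J+1}4$ | $\frac J4$ | $\frac J4$ | $\frac J4$ |

Call the path *perfect* if $h$ attains the bound in this table.

*Step 3: perfect paths.* A perfect path has $\ell=m$. If $\delta_K=-1$, its first step below node $K$ goes left, to $\delta=0$. Every other step below node $K$ contributes $\frac14$. So $\delta$ alternates between $0$ and $\pm\frac12$, and the widths alternate between odd and even.

Consider three consecutive nodes with $\delta=0,\pm\frac12,0$. Their widths are $4p\pm1$, $2p$ and $p$, with $p$ odd. The slope of the middle node is $[p-\frac12]$. Under either original tie rule this is $p-1$, so $\delta=-\frac12$. The two steps must then be right and left, and the top width is $4p-1$. Under a reversed rule, the top width would be $4p+1$. This is impossible for $p=1$, because $n_{m-2}\le4$.

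So from its first node with $\delta=0$ at or below node $K$, the path follows the initial iterations of Algorithm 1 backwards. In particular,
$$N_K=\big(\tfrac23+o(1)\big)2^J,\qquad n/2^m=\tfrac23+o(1).\tag{12}$$

If $\delta_K=0$, then $J$ is even and $u_K=\frac23+o(1)$. In the other states $J$ is odd, and $u_K=\frac13+o(1)$ when $\delta_K<0$. For $\delta_K=\frac12$ we just use $u_K\le1$. The table gives, up to $o(1)$,
$$R\le\frac{2y}3-\frac29\quad(J\text{ even}),\qquad R\le\frac y3-\frac5{36}\quad(J\text{ odd}).$$

By (12), $\lambda m/3=ym2^{-J}/2+o(1)$. The resulting bound in (11) is affine in $y$, so it suffices to examine $y=\frac13$ and $y=\frac16$. For even $J$, the two values are $\Phi(J)$ and $\Phi(J+1)-\frac1{36}$. For odd $J$, they are $\Phi(J)-\frac1{36}$ and $\Phi(J+1)$. Now
$$\Phi(i)-\tfrac1{36}=\tfrac13\Phi(i-1)+\tfrac23\Phi(i+1),$$
and $\Phi\le V(m)$ at positive even integers. Hence $d\le V(m)+o(1)$ on perfect paths.

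*Step 4: other paths.* Here $h$ falls short of its bound by at least $\frac14$. Using $u_K\le1$, we obtain:

- $R\le y-\frac{17}{36}$ if $\delta_K=0$;
- $R\le-\frac29$ if $\delta_K=\pm\frac12$;
- $R\le y-\frac{23}{36}$ if $\delta_K=-1$ and $h\le(J-1)/4$.

The remaining case is $\delta_K=-1$ and $h=J/4$. A right step from $\delta=-1$ either keeps this value and contributes zero, or contributes a negative amount and excludes any later term $\frac12$. So the first two steps below node $K$ cannot both go right. Hence $u_K\le\frac34+o(1)$ and $R\le\frac{3y}4-\frac7{18}+o(1)$.

All four affine bounds are at most $-\frac29$ at $y=\frac16$, and at most $-\frac5{36}$ at $y=\frac13$. By concavity of the logarithm,
$$R\le-\frac5{36}+\frac1{12}\log_2(3y)+o(1).$$
Put $\alpha=n/2^m$, so that $y=(1+o(1))\alpha\lambda2^J$. Substitute into (11), and apply (7) with $2^{-i}=2\lambda$. Since $\frac5{36}-\frac{0.17}6>0.11$, for large $m$ we get
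$$d\le V(m)-0.11+\frac1{12}\log_2\frac{3\alpha}2.\tag{13}$$
This bound also holds trivially when $|d|<V(m)-1$.

*Step 5: conclusions.* Since $\alpha\le1$, the right side of (13) is less than $V(m)-0.06$. With Steps 1 and 3, this proves the formula for the maximum. It also shows that the maximum is attained on a perfect path, so (12) applies.

Suppose $n$ maximizes $E_S(n)/\log_2n$. Comparison with the size from Step 1 gives
$$E_S(n)\ge V(m)+\frac13\log_2\frac{3\alpha}2-o(1).$$
This contradicts (13), because $\alpha>\frac12$ and $\frac14\log_2\frac43<0.104$. So (12) applies again.

Finally, the sizes $\nu_k$ have $\alpha\to\frac{17}{24}$, which violates (12). They therefore obey (13), and $\frac1{12}\log_2\frac{17}{16}<0.008$. $\square$

Since $E_T(n)\sim\frac16\log_2n$ [3], Theorem 3 gives
$$\limsup_{n\to\infty}\frac{E_S(n)}{E_T(n)}=2.$$
A gain by a constant factor persists for almost all sizes.

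**Theorem 4. For every $\varepsilon>0$, the proportion of sizes $n\in(2^{m-1},2^m]$ with $E_S(n)\ge(\frac32-\varepsilon)E_T(n)$ tends to $1$.**

*Proof.* Take the alternating path that starts to the left, and let $K$ be the last index with $N_K\ge m$. Put $t_K=\lfloor N_K/2\rfloor-1$. Define $t_{k-1}=2t_k$ at left steps and $t_{k-1}=2t_k+1$ at right steps.

Then $|\delta_{k-1}-2\delta_k|\le1$, so $-3\cdot2^{K-k}\le\delta_k\le-1$ and $\frac12-\frac3m\le\theta_k<\frac12$. By (1), these are the slopes generated from $t_0$, and $\sigma_ke_k=(1+j_k)/4+O(1/m)$. The steps below node $K$ contribute $O(\log m)$. Lemma 2 gives
$$E_S(n)\ge\frac16\sum_{k=1}^K(1+j_k)-O(\log m).$$

Here $j_k$ is the parity of $n_{k-1}=2n_k+\sigma_kj_k$. So $(j_1,\dots,j_{m-1})$ is in bijection with $n\bmod2^{m-1}$. For a uniformly random $n$ in the interval, these are independent fair bits. By the law of large numbers, the right side divided by $m$ tends to $\frac14$ in probability. Since $E_T(n)\sim m/6$, the theorem follows. $\square$

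## 5. Examples and discussion

With $a=2$, Algorithm 1 returns exactly the sizes observed in [3]. The table lists its output and the resulting deviations, which are lower bounds for $E_S(n)$. Each row can be checked by hand from the recursion in Section 3.

| $m$ | $n$ | $t$ | $x$ | $pat(n,t)(x)$ | $d(x,t)$ | $V(m)$ |
|---|---|---|---|---|---|---|
| 5 | 23 | 10 | 6 | 4 | 1.273 | 1.292 |
| 6 | 45 | 21 | 28 | 15 | 1.636 | 1.604 |
| 7 | 91 | 42 | 28 | 15 | 1.933 | 1.927 |
| 8 | 181 | 85 | 118 | 58 | 2.278 | 2.250 |
| 9 | 363 | 170 | 118 | 58 | 2.586 | 2.573 |
| 10 | 725 | 341 | 480 | 229 | 2.923 | 2.896 |
| 11 | 1451 | 682 | 480 | 229 | 3.234 | 3.219 |

The formula for $V(m)$ balances two losses. Increasing $a$ by one replaces two levels that contribute about $\frac13$ each by two that contribute $\frac14$ each. In return, it brings $\theta$ four times closer to $\frac12$, which increases the contribution of every higher left step.

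The value $a=2$ is optimal in this formula for $6\le m\le21$. This explains why experiments with $n\le4096$ revealed a single family. The next family is $87,173,347,693,\dots$, and the optimal $a$ grows without bound. Theorem 3 is asymptotic, and we have not determined the first $\nu_k$ that fails to be a highest peak.

In [3], the proved upper bound for $E_T(n)$ was found to lie below $E_S(n)$ for at least $36.38\%$ of the sizes up to $4096$. By Theorem 4, this proportion tends to $100\%$.

One gap remains. For the maximal error, and for general splitting functions with $(1+o(1))n^2\log_2n$ summations, we place the best constant only between $\frac18$ and $\frac16$. Our lower bounds concern the choice of $Split$. They do not cover algorithms that change the merging rule.

## 6. Conclusion

Within the $FHT2D$ template, with ties rounded in a fixed direction, $FHT2DT$ leaves little room for improvement. Among rules with the Brady-Yong asymptotic summation count, its column-averaged error is asymptotically optimal, and its maximal error is within a factor $\frac43+o(1)$ of the optimum. Splits whose parts differ by $n^{o(1)}$ cannot lower its constant $\frac16$.

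Its gain over bisection is at least $\frac32-o(1)$ for almost all sizes and has upper limit $2$. The worst error of bisection on $(2^{m-1},2^m]$ is $V(m)+o(1)$. It occurs near $\frac23\cdot2^m$, rather than near the conjectured $\frac{17}{24}\cdot2^m$.
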